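# Adapting Safely from Few Target Inputs: Minimax Limits for Baseline-Relative Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

A baseline-relative certificate guarantees that deploying an update does not raise target risk. The PAC-Bayes–MMD certificates of Ariq et al. (2026) pay $B/\sqrt r$ for this guarantee, where $B$ bounds an RKHS norm and $r$ counts unlabeled target inputs. We determine what must be paid. With $n$ source labels, the minimax regret of rules that are safe for every target is of order $\sqrt B\,n^{-1/4}+B/r$ over bounded kernels. The required number of target inputs therefore drops to its square root, and no further. For each individual kernel we prove, up to one logarithm, that the safe regret equals the unconstrained regret plus $1/r$ times the regret of a safe rule with $n/r$ labels and no target data. For the exponential kernel on an interval, about $n^{1/9}$ target inputs are necessary and sufficient to reach the unconstrained rate. On $d$ states we obtain the rate up to constants, and $\log d$ target inputs suffice.

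## 1 Introduction

Ariq et al. (2026) propose deploying a test-time update only when an upper confidence bound on its target excess risk is negative. Their radial and direction-sensitive bounds both contain a mean-embedding radius of order $B/\sqrt r$. Resolving a gain $\xi$ then takes $B^2/\xi^2$ target inputs. Test batches are often small, so we ask how much of this cost is forced by the no-harm guarantee itself.

Our contributions are: (i) the minimax regret of safe deployment under their RKHS witness assumption; (ii) a certificate for the whole candidate whose target-sample cost, $r^{-1/2}+B/r$, is optimal; (iii) a formula for the value of $r$ target inputs that holds for every kernel; and (iv) the finite-state rate. The table summarizes the consequences.

| Setting | Target term in Ariq et al. | Minimax safe regret | $r$ needed to reach the unconstrained rate |
|---|---|---|---|
| Bounded kernel, norm $B\le\sqrt n$ | $B/\sqrt r$ | $\sqrt B\,n^{-1/4}+\min\{1,B/r\}$ | $\sqrt B\,n^{1/4}$ |
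| Exponential kernel, up to logarithms | $1/\sqrt r$ | $n^{-1/3}+n^{-1/4}r^{-3/4}$ | $n^{1/9}$ |
| $d$ states, $n\ge d\log^2d$ | up to $\sqrt{d\log d/r}$ | $\sqrt{d/n}+\sqrt{d\log d/(nr)}$ | $\log d$ |

Collision statistics and birthday arguments are established tools, and Section 6 credits them. The rates and the reduction in Section 4 are, to our knowledge, new.

## 2 Setting and Safe Regret

A baseline $h_0$ and a candidate $\rho$ are fixed before the certification samples are drawn. The candidate can be any randomized predictor, including one adapted on a separate batch. For a loss $\ell\in[0,1]$, a labeled example reveals the gain
$$Z=\ell(h_0,X,Y)-\mathbb E_{h\sim\rho}\ell(h,X,Y)\in[-1,1].$$
Let $g$ and $g_t$ be its conditional means given $X$ under the source and the target. Thus $g=-f^\Delta_\rho$ in the notation of Ariq et al. Inputs lie in $\mathcal X\cup\{\circ\}$, where $\circ$ represents the region on which the predictors agree and $Z=0$. An *instance* specifies input laws $P_s,P_t$ and the conditional laws of $Z$. We write $Pf=\int f\,dP$.

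A *rule* sees $n$ i.i.d. source pairs $(X,Z)$ and, independently, $r$ i.i.d. target inputs. It returns a *gate* $\alpha$ with values in $[0,1]$, and the candidate is used at $x$ with probability $\alpha(x)$. Accept-or-retain rules are those with $\alpha\equiv1$ or $\alpha\equiv0$. The target excess risk and the regret against the best gate are
$$D_t(\alpha)=-P_t(\alpha g_t),\qquad \operatorname{Reg}(\alpha)=P_t\big[(1-\alpha)(g_t)_++\alpha(g_t)_-\big].$$

Fix $\delta\in(0,1/8]$ and $W\ge1$. A rule is *safe* for a model if
$$\Pr\{D_t(\alpha)>0\}\le\delta\quad\text{for every instance of the model.}\tag{1}$$
This is the no-harm guarantee in Corollary 1 of Ariq et al., and it assumes no relation between $P_s$ and $P_t$. We measure power on *overlapping* instances, for which $W^{-1}P_s\le P_t\le WP_s$:
$$\mathfrak R(n,r)=\inf_{\text{safe rules}}\ \sup_{\text{overlapping instances}}\mathbb E\operatorname{Reg}(\alpha).$$
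Constants hidden by $\lesssim$ and $\asymp$ depend only on $\delta$ and $W$. Put $\bar r=\max\{1,r\}$.

A measurable kernel $k$ on $\mathcal X$ is *admissible* if its RKHS $\mathcal H$ is separable, $k(x,x)\le1$, and $\|\mathbf 1_{\mathcal X}\|_{\mathcal H}\le\sqrt2$. The kernel $(1+k_0)/2$ meets the last two conditions whenever $k_0(x,x)\le1$, so an intercept is included. Let $\phi$ be the feature map, with $\phi(\circ)=0$.

**Assumption 1 (Unknown RKHS witness).** There is $u\in\mathcal H$ with $\|u\|\le B$ and $\|g-u\|_\infty\le a$. Moreover, $P_t|g_t-g|\le\nu$.

Call this model $\mathcal M(k,B,a,\nu)$. The rule knows $k,B,a,\nu$ but not $u$, which is the information used by the radial certificate. Our lower bounds take $Z=\pm1$ on $\mathcal X$. They are realized by binary classification with $h_0=0$ and candidate $1$ there, in which case every randomized classifier on $\mathcal X$ is a gate.

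## 3 Optimal Baseline-Relative Certificates

**Theorem 1 (Minimax safe regret).** For $n\ge1$, $r\ge0$, $B\ge1$ and $a,\nu\in[0,1]$, the models $\mathcal M(k,B,a,\nu)$ satisfy
$$\sup_{k\text{ admissible}}\mathfrak R(n,r)\asymp\min\Big\{1,\ \frac{\sqrt B}{n^{1/4}}+a+\nu+\frac B{\bar r}\Big\}.$$
The lower bound holds for the kernel $(1+\mathbf 1\{x=x'\})/2$ on $\mathbb N$, even if $P_s$ is known and regret is evaluated only at $P_t=P_s$.

The rule does not estimate the target embedding. It bounds only the norm of a gated embedding, after whitening by the source covariance. Inner products between distinct target inputs give that norm at scale $1/r$. The same idea certifies the candidate as a whole.

**Proposition 1 (Whole-candidate certificate).** Let $a=\nu=0$ and $B,r\ge1$. For every admissible kernel there is a statistic $\widehat D$ with $\Pr\{D_t(1)\le\widehat D\}\ge1-\delta$ on every instance, and
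$$\mathbb E\big(\widehat D-D_t(1)\big)_+\lesssim \frac B{\sqrt n}+\frac1{\sqrt r}+\frac Br$$
on overlapping instances. For the kernel in Theorem 1, every statistic with this coverage has expected excess $\gtrsim\min\{1,r^{-1/2}+B/r\}$ on some instance with $P_t=P_s$, for every $n$.

This width contains no population MMD term. The certificate can therefore accept source-worsening updates without an evaluable witness. Proofs are in Appendix B.

## 4 The Value of Target Inputs for Every Kernel

Fix an admissible kernel and the model $\mathcal M(k,1,0,0)$. Call a rule *blind* if it uses no target inputs, and write $\mathfrak B(m)=\mathfrak R(\lceil m\rceil,0)$ for real $m>0$. Define the worst-case effective dimension
$$N(m)=\sup_P\operatorname{tr}\big[m\Sigma_P(I+m\Sigma_P)^{-1}\big],\qquad \Sigma_P=P(\phi\otimes\phi),$$
where $P$ ranges over finitely supported laws. Let $m_n$ solve $mN(m)=n$, and put $\epsilon_n=m_n^{-1/2}$. Appendix C shows that $\epsilon_n$ is, up to a logarithm, the minimax regret without constraint (1).

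**Theorem 2 (Reduction to blind rules).** For every admissible kernel, $n\ge2$ and $r\ge1$,
$$\epsilon_n+\frac{\mathfrak B(n/r)}r\ \lesssim\ \mathfrak R(n,r)\ \lesssim\ \Big(\epsilon_n+\frac{\mathfrak B(n/r)}r\Big)\log n .$$
The constants do not depend on the kernel.

The target sample can miss a subpopulation of mass $1/r$. A rule must then treat that subpopulation blindly, using the $n/r$ labels that fall in it. The upper bound says that, within a logarithm, safety has no other cost.

**Corollary 1 (Exponential kernel on an interval).** For $k(x,x')=(1+e^{-|x-x'|})/2$ on $[0,1]$, the regret $\mathfrak R(n,r)$ equals
$$n^{-1/3}+n^{-1/4}r^{-3/4}$$
up to factors polylogarithmic in $n$.

This is the continuous example of Ariq et al., with an intercept. The two terms meet at $r=n^{1/9}$, whereas an embedding radius falls to $n^{-1/3}$ only at $r=n^{2/3}$.

## 5 Finite-State Rates

**Theorem 3 (Finite-state safe regret).** Let $\mathcal X=\{1,\dots,d\}$, and let $g_t=g\in[-1,1]^d$ be arbitrary. For all $n,d\ge1$ and $r\ge0$,
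$$\mathfrak R(n,r)\asymp\min\Big\{1,\sqrt{\frac dn}\Big\}+\min\Big\{\frac1{\bar r},\sqrt{\frac{d\log(ed)}{n\bar r}}\Big\}.$$

A blind rule must pay a simultaneous-inference factor $\sqrt{\log d}$. About $\log d$ target inputs remove it, although such a sample leaves almost every state unseen. The proof is in Appendix D.

## 6 Related Work and Limitations

The safety requirement, the witness model and the three examples come from Ariq et al. (2026). High-confidence improvement over a baseline is older (Thomas et al., 2015; Petrik et al., 2016; Ben-Michael et al., 2021). Laroche et al. (2019) retain the baseline where data are scarce. Blind rules resemble perfect selective classifiers (El-Yaniv and Wiener, 2010).

Requiring validity for all targets and power only for benign ones follows PQ learning and testable learning with distribution shift (Goldwasser et al., 2020; Klivans et al., 2024). Kernel testers in that line compare second-moment matrices (Chandrasekaran et al., 2025). Standard guarantees for kernel mean matching assume overlap and use order $B^2/\xi^2$ target inputs (Yu and Szepesvári, 2012; Adil and Błasiok, 2025).

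Estimating an embedding norm from off-diagonal inner products is standard (Gretton et al., 2012). Lemma 1 is an elementary variant of the bounds of Blanchard and Fermanian (2021). Our birthday construction follows the approach of Ben-David and Urner (2012) and Lee and Barber (2021).

Several limitations remain. We fix $\delta$ and $W$ and do not optimize constants. The candidate is independent of the certification samples, so our bounds are not simultaneous over posteriors. Theorem 2 has a logarithmic gap, and its rule calls a near-optimal blind rule as a subroutine. The lower bounds in Theorems 2 and 3 use the zero harm tolerance in (1). The $B/r$ lower bound survives a tolerance of the same order.

## 7 Conclusion

An MMD radius pays for estimating the whole target embedding, which a safe decision does not require. The unavoidable target-sample cost is $B/r$ over bounded kernels. For a fixed kernel it is, up to a logarithm, the cost of acting blindly on a subpopulation of mass $1/r$.

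# Appendices

## A Supporting Results

Put $\delta'=\delta/10$, and let $\widehat P_t$ be the empirical target law. For a source sample write
$$\phi_i=\phi(X_i),\quad \xi_i=Z_i-g(X_i),\quad V=\sum_i\phi_i\otimes\phi_i,\quad M_\lambda=(V+\lambda I)^{-1},\quad \Sigma=\Sigma_{P_s}.$$
Given the inputs, the $\xi_i$ are independent and centered, and each lies in an interval of length two. If $g\in\mathcal H$, the ridge estimator $\hat g_\lambda=M_\lambda\sum_iZ_i\phi_i$ satisfies
$$\hat g_\lambda-g=M_\lambda\Big(\sum_i\xi_i\phi_i-\lambda g\Big).\tag{2}$$
The zero gate is safe, so $\mathfrak R\le1$.

**Lemma 1 (Collision bound).** Let $\Psi$ be a fixed map into a separable Hilbert space with $\|\Psi\|\le L$. Put $\mu=P_t\Psi$ and $F=\|P_t(\Psi\otimes\Psi)\|_{\rm HS}$. From $r\ge1$ target inputs one can compute $U\ge0$ with
$$\Pr\big\{U<\|\mu\|+\sqrt{F/r}\big\}\le\delta',\qquad \mathbb EU\lesssim\|\mu\|+\sqrt{F/r}+L/r .$$

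*Proof.* Scale to $L=1$. For $r=1$ take $U=2$. Otherwise let $j=\lfloor r/2\rfloor$ and $K=\sqrt{2/\delta'}$.

Consider a random vector $\Xi$ with mean $\theta$ and covariance $C$, and put $v=\|\mathbb E\,\Xi\otimes\Xi\|_{\rm HS}/j$. Let $I_\Xi$ be the inner product of two independent sample means, each of size $j$. Its mean is $\|\theta\|^2$, and its variance is
$$2\langle\theta,C\theta\rangle/j+\|C\|_{\rm HS}^2/j^2\le2\|\theta\|^2v+v^2 .$$
Hence $\mathbb E(I_\Xi)_+\le2\|\theta\|^2+2v$. By Chebyshev's inequality and $K\sqrt{2v}\|\theta\|\le\|\theta\|^2/2+K^2v$, with probability at least $1-\delta'/2$,
$$\|\theta\|^2\le2(I_\Xi)_++4K^2v.\tag{3}$$

For $\Xi=\Psi\otimes\Psi$ we have $\|\theta\|=F$ and $I_\Xi\ge0$. Also $v\le F/j$, because $\mathbb E\langle\Psi,\Psi'\rangle^4\le\mathbb E\langle\Psi,\Psi'\rangle^2=F^2$ for an independent copy $\Psi'$. So (3) gives
$$F\le\bar F:=\sqrt{2I_{\Psi\otimes\Psi}}+4K^2/j,\qquad \mathbb E\bar F\lesssim F+1/r .$$
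Apply (3) also to $\Xi=\Psi$, where $v=F/j$, and take
$$U=\sqrt{2(I_\Psi)_++4K^2\bar F/j}+\sqrt{\bar F/r}.$$
A union bound gives coverage, and Jensen's inequality gives the bound on $\mathbb EU$. ∎

**Lemma 2 (Acceptance test).** Let $c$ be a fixed function with values in $[0,L]$. Let $T\ge0$ be any random variable, possibly depending on the $r\ge1$ target inputs. Say that the test $(c,T)$ *passes* if $\delta'\widehat P_tc\ge T$. Then $\Pr\{\text{pass},\,P_tc<T\}\le\delta'$, and
$$P_tc\cdot\Pr\{\text{fail}\}\lesssim\mathbb ET+\min\big\{L/r,\sqrt{P_tc^2/r}\big\}.$$

*Proof.* The first event implies $\delta'\widehat P_tc>P_tc$, so Markov's inequality applies. For the second claim assume $P_tc>0$. Failure implies $T>\delta'P_tc/2$ or $\widehat P_tc<P_tc/2$. The former has probability at most $2\mathbb ET/(\delta'P_tc)$. The latter has probability at most $\min\{y,\sqrt y\}$, where $y=4P_tc^2/(r(P_tc)^2)$. Finally, $P_tc^2\le LP_tc$. ∎

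For $\gamma\le1/2$, the KL divergence between the $\pm1$ laws with means $\gamma$ and $-\gamma$ is $\gamma\log\frac{1+\gamma}{1-\gamma}\le3\gamma^2$.

**Lemma 3 (Assouad's bound).** Let $P_s=P_t$ be uniform on $d$ points. At the $i$th point let $Z=\pm1$ have mean $\gamma\sigma_i$ in both domains, where $\gamma\le\frac14\min\{1,\sqrt{d/n}\}$. For uniformly random signs $\sigma$, every rule has average regret at least $\gamma/4$.

*Proof.* Flipping $\sigma_i$ changes the data law by KL divergence at most $3\gamma^2n/d\le3/16$, hence by total variation at most $1/2$. The average regret at that point is $\frac\gamma2(\mathbb E_+[1-\alpha_i]+\mathbb E_-\alpha_i)\ge\gamma/4$. ∎

In the models of Theorems 2 and 3, taking $d=1$ and constant $g$ gives
$$\mathfrak B(m)\ge\frac1{16\sqrt{\lceil m\rceil}}.\tag{4}$$

**Lemma 4 (Dilution).** In those two models, $\mathfrak R(n,r)\gtrsim\mathfrak B(n/w)/w$ for every real $w\ge\bar r$. Consequently, for integers $j\ge0$ and real $m\ge1$,
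$$\mathfrak R(j,0)\lesssim\Big(1+\frac m{j+1}\Big)\mathfrak B(m).\tag{5}$$

*Proof.* Take a safe $(n,r)$ rule with worst-case regret $R$. Put $j=\lceil n/w\rceil$ and $q=1/(128w)$. We build a blind rule from $j$ source observations. Mark each of $n$ positions independently with probability $q$. If more than $j$ are marked, return zero. Otherwise fill the marked positions with observations and the rest with $(\circ,0)$, and run the given rule with $r$ copies of $\circ$ as its target sample.

Given an instance, consider the source $(1-q)\delta_\circ+qP_s$ and the target $(1-\eta)\delta_\circ+\eta P_t$. A gate harms this target exactly when it harms $P_t$. Its target sample consists entirely of $\circ$ with probability at least $(1-\eta)^r$. The blind rule therefore harms $P_t$ with probability at most $\delta(1-\eta)^{-r}$. Letting $\eta\downarrow0$ proves safety.

Taking $\eta=q$ preserves overlap and multiplies regret by $q$, and $(1-q)^r\ge1/2$. By Chebyshev's inequality, more than $j$ positions are marked with probability at most $1/(32j)$. Thus
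$$\mathfrak R(j,0)\le 2R/q+1/(32j).$$
By (4) the last term is at most half of the left side, which proves the first claim.

For $1\le j<m$, apply that claim with $n=\lceil m\rceil$, $r=0$ and $w=n/j$ to obtain (5). For $j\ge m$ use monotonicity, and for $j=0$ use (4). ∎

## B Bounded Kernels: Proofs

**Lemma 5 (Whitening).** Let $\lambda\ge1$, and let the set $A$ be independent of the $n$ inputs forming $V$ and of the target sample. Apply Lemma 1 conditionally to $\Psi=\mathbf 1_AM_\lambda^{1/2}\phi$, with $L=\lambda^{-1/2}$. On overlapping instances,
$$\mathbb EU\lesssim n^{-1/2}+\lambda^{-1/2}/r .$$

*Proof.* Put $w=\mathbf 1_A\,dP_t/dP_s\in[0,W]$, so that $\mu=M_\lambda^{1/2}P_s(w\phi)$. Since $M_\lambda^{1/2}VM_\lambda^{1/2}\preceq I$, the vector $M_\lambda^{1/2}n^{-1}\sum_iw(X_i)\phi_i$ has norm at most $W/\sqrt n$. The sample mean of $w\phi$ has expected error at most $W/\sqrt n$. Hence $\mathbb E\|\mu\|\le2W/\sqrt n$.

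Next, $\|M_\lambda^{1/2}VM_\lambda^{1/2}\|_{\rm HS}^2\le\operatorname{tr}(M_\lambda V)\le n/\lambda$ and $\mathbb E\|\Sigma-V/n\|_{\rm HS}\le n^{-1/2}$. Therefore
$$\mathbb EF\le W\,\mathbb E\|M_\lambda^{1/2}\Sigma M_\lambda^{1/2}\|_{\rm HS}\le2W/\sqrt{n\lambda}.$$
So $\mathbb E\sqrt{F/r}$ is at most a constant times the geometric mean of the two claimed terms. ∎

### B.1 Upper bound in Theorem 1

We may assume that $r\ge1$, that $B\le\sqrt n$, and that two source samples of size $n$ are available. Put $\epsilon=\sqrt B\,n^{-1/4}+a$.

**Fitting.** On the first sample run projected stochastic gradient descent, with the usual analysis (compare Cesa-Bianchi et al., 1996):
$$u_1=0,\qquad u_{i+1}=\Pi_B\big[u_i-\eta(u_i(X_i)-Z_i)\phi_i\big],\qquad\eta=\frac B{4\sqrt n}\le\frac14 .$$
Here $\Pi_B$ projects onto the ball of radius $B$. Let $e_i=u_i-u$. Given the past, $(u_i(X_i)-Z_i)e_i(X_i)$ has mean at least $(P_se_i^2-a^2)/2$. Also $(u_i(X_i)-Z_i)^2\le2e_i(X_i)^2+18$. Thus
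$$\mathbb E\|e_{i+1}\|^2\le\mathbb E\|e_i\|^2-\tfrac\eta2\,\mathbb EP_se_i^2+\eta a^2+18\eta^2 .$$
Let $\hat g=n^{-1}\sum_{i\le n}u_i$ and $e=\hat g-u$. Summing gives $\mathbb EP_se^2\le17\epsilon^2$, and $\|e\|\le2B$.

**The rule.** Form $V$ from the second sample and set $\lambda=n\epsilon^2/B^2\ge1$. Then $\mathbb E\langle e,(V+\lambda I)e\rangle\le21n\epsilon^2$. Put
$$\beta=\epsilon\sqrt{21n/\delta'},\qquad A=\{\hat g>0\},\qquad c=\min\{1,\hat g_+\},\qquad T=\beta U+a+\nu,$$
with $U$ from Lemma 5. Return $\mathbf 1_A$ if the test $(c,T)$ passes, and zero otherwise.

**Safety.** For any $P_t$, with probability at least $1-2\delta'$ we have $\|M_\lambda^{-1/2}e\|\le\beta$ and $\|\mu\|\le U$. Then $|P_t(\mathbf 1_Ae)|\le\beta U$, so $P_t(\mathbf 1_Ag_t)\ge P_tc-T$. By Lemma 2, harm has probability at most $3\delta'$.

**Regret.** The pointwise regret is at most $|g_t-\hat g|+c\,\mathbf 1\{\text{fail}\}$. Under overlap, Lemmas 2 and 5 bound the expected regret by a constant times
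$$\epsilon+\nu+\beta\big(n^{-1/2}+\lambda^{-1/2}/r\big)+1/r\lesssim\epsilon+\nu+B/r.\qquad∎$$

### B.2 Lower bound in Theorem 1

For the stated kernel, a constant $c$ plus a vector $v\in\ell_2(\mathbb N)$ has squared norm at most $2c^2+2\|v\|_2^2$.

Apply Lemma 3 with $d=\lceil B\sqrt n\rceil$ and $\gamma=\frac14\min\{1,\sqrt Bn^{-1/4}\}$. Since $2d\gamma^2\le B^2$, this gives the first term. Applying it with $d=n$, $\gamma=a/4$ and $u=0$ gives the term $a$. On a single point, $g=0$ and $g_t=\pm\nu$ produce the same data and force regret $\nu/2$.

For the last term put $j=8(r+1)^2$ and $\gamma=\min\{1,B/\sqrt{10j}\}$. Let $P_s$ be uniform on $\{1,\dots,d\}$ with $d$ large, and let $g_t=g$. Compare two cases.

- In the *good* case, $g=\gamma$ on $\mathcal X$ and $P_t=P_s$.
- In the *bad* case, $S$ is a uniformly random $j$-subset of $\{1,\dots,d\}$, $g=\gamma-2\gamma\mathbf 1_S$, and $P_t$ is uniform on $S$.

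In both cases $\|g\|^2\le10j\gamma^2\le B^2$.

Add one fresh target input $X'$ to the data. The two source samples can be coupled to agree unless an input falls in $S$, which has probability at most $nj/d$. Conditional on being distinct, the $r+1$ target inputs form a uniform distinct tuple in both cases. They repeat with probability at most $1/16$ in the bad case and $(r+1)^2/d$ in the good case. For large $d$, the two joint laws are thus within total variation $1/8$.

In the bad case $D_t(\alpha)=\gamma P_t\alpha$, so safety gives $\mathbb E\alpha(X')\le\delta$. In the good case it follows that $\mathbb E\alpha(X')\le1/4$. The regret is at least $3\gamma/4\gtrsim\min\{1,B/\bar r\}$. ∎

If harm up to $\gamma/4$ is tolerated, the same argument gives $\mathbb E\alpha(X')\le1/2$ and regret at least $\gamma/2$.

### B.3 Proof of Proposition 1

Take $\lambda=1$, $\Psi=M_1^{1/2}\phi$, and $U$ from Lemma 5. By (2),
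$$\widehat P_t\hat g_1-P_tg=(\widehat P_t-P_t)g-\langle M_1^{1/2}g,\widehat P_t\Psi\rangle+\Big\langle M_1^{1/2}\sum_i\xi_i\phi_i,\widehat P_t\Psi\Big\rangle .$$
Given the source inputs, the three terms have root mean squares at most $r^{-1/2}$, $B(\|\mu\|+\sqrt{F/r})$ and $\|\mu\|+r^{-1/2}$. By Chebyshev's inequality and Lemma 1,
$$\widehat D=-\widehat P_t\hat g_1+2(r^{-1/2}+BU)/\sqrt{\delta'}$$
has coverage at least $1-2\delta'$. Lemma 5 and its proof give the expected excess.

For the lower bound, the bad case of Section B.2 forces $\widehat D\ge\gamma$ with probability at least $1-\delta$. This event then has probability at least $3/4$ in the good case, where $D_t(1)=-\gamma$.

Finally, take $g=1/2$ on $\mathcal X$ and $P_s=(\delta_\circ+\delta_1)/2$. Compare $P_t=P_s$ with the target that moves mass $1/(8\sqrt r)$ from $1$ to $\circ$. The data laws are within total variation $1/4$, while $D_t(1)$ rises by $1/(16\sqrt r)$. The same argument gives the term $r^{-1/2}$. ∎

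## C Fixed Kernels: Proofs

### C.1 Effective dimension

The function $N$ is nondecreasing and $N(m)/m$ is nonincreasing, so $N$ is continuous. Since $1/2\le k(x,x)\le1$ on $\mathcal X$, we have $1/3\le N(m)\le m$ for $m\ge1$. Thus $m_n$ is well defined, $m_n\ge\sqrt n$, and
$$r_n:=N(m_n)=n\epsilon_n^2\in[1/3,\sqrt n].$$

We use three elementary facts. First, suppose all features in the support of $P$ lie within distance $\eta$ of a $p$-dimensional subspace. The eigenvalues of $\Sigma_P$ after the first $p$ then sum to at most $\eta^2$, so
$$\operatorname{tr}[m\Sigma_P(I+m\Sigma_P)^{-1}]\le p+m\eta^2.\tag{6}$$
Second, for $n$ observations and $\|g\|\le1$, (2) gives
$$\mathbb E\big[\|M_\lambda^{-1/2}(\hat g_\lambda-g)\|^2\,\big|\,\text{inputs}\big]\le\lambda+N(n/\lambda).\tag{7}$$
Third, put $v_\lambda(x)=\lambda\langle\phi(x),M_\lambda\phi(x)\rangle$. For any $j$ points, let $v_\lambda^{-i}$ be computed without the $i$th point. If $\lambda\ge1$, deleting a point at most doubles $M_\lambda$ in the operator order. Hence
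$$\frac1j\sum_{i\le j}v_\lambda^{-i}(x_i)\le\frac{2N(j/\lambda)}{j/\lambda}.\tag{8}$$

We also use one published concentration result, a consequence of Rudi et al. (2015, Proposition 8). If $\|\phi\|\le1$ and $n\ge2$, then $n\Sigma\preceq2V+C\log(n)I$ with probability at least $1-1/n$, for a universal $C$. Let $\Delta$ be the least nonnegative number with $n\Sigma\preceq2V+\Delta I$. Since $\Delta\le n$ always, $\mathbb E\Delta\lesssim\log n$. Using (7) at $\lambda=r_n$, we obtain
$$\mathbb EP_s(\hat g_{r_n}-g)^2\le\Big(2+\frac{\mathbb E\Delta}{r_n}\Big)\frac{2r_n}n\lesssim\epsilon_n^2\log n.\tag{9}$$
In particular, the unconstrained gate $\mathbf 1\{\hat g_{r_n}>0\}$ has regret $\lesssim\epsilon_n\sqrt{\log n}$.

**Lemma 6 (Unconstrained and blind regret).** Every rule, safe or not, has worst-case regret $\gtrsim\epsilon_n$. For $m\ge1$,
$$\sqrt{N(m)/m}\ \lesssim\ \mathfrak B(m)\ \lesssim\ N(m)/\sqrt m .$$

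*Proof.* We start with the classical maximum-volume construction. Fix $m\ge1$, and put $N=N(m)$ and $d=\lceil N/4\rceil\le3N$. Choose $P$ whose trace is at least $N/2$, so that $\Sigma_P$ has rank at least $d$. Choose $x_1,\dots,x_d$ in its support with maximal Gram determinant.

Let $\eta_i$ be the distance from $\phi(x_i)$ to the span of the other $d-1$ features. By maximality, every feature in the support lies within $\eta_i$ of that span. By (6), $N/2\le d-1+m\eta_i^2$, so $\eta_i^2\ge N/(4m)$. The dual basis therefore satisfies
$$u_i(x_j)=\mathbf 1\{i=j\},\qquad\|u_i\|^2=\eta_i^{-2}\le4m/N .$$

For the first claim take $m=m_n$, $\gamma=\epsilon_n/16$ and $g_\sigma=\gamma\sum_i\sigma_iu_i$. Since $d/n\ge\epsilon_n^2/4$, Lemma 3 applies on these points. Also $\mathbb E_\sigma\|g_\sigma\|^2\le12/256$, so fewer than $1/16$ of the sign patterns fall outside the model. Each pattern has regret at most $\gamma$. Those inside the model therefore contribute at least $3\gamma/16$ to the average.

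For the bounds on $\mathfrak B$ we may take $m$ to be an integer. Let $P_s$ be uniform on the $x_i$, and put $\gamma=\frac18\sqrt{N/m}$. The functions $\gamma\mathbf 1_{\mathcal X}$ and $\gamma\mathbf 1_{\mathcal X}-2\gamma u_i$ have norm at most one. Their data laws have KL divergence at most $3\gamma^2m/d\le3/16$. Under the second function, safety for the target $\delta_{x_i}$ gives $\mathbb E\alpha(x_i)\le\delta$. Under the first, $\mathbb E\alpha(x_i)\le\delta+1/2$ for every $i$, so the regret at $P_t=P_s$ is at least $3\gamma/8$.

For the upper bound use the gate $\mathbf 1\{\hat g_1>\beta\sqrt{v_1}\}$ with $\beta=\sqrt{4N/\delta}$. We have $|\hat g_1-g|\le\|M_1^{-1/2}(\hat g_1-g)\|\sqrt{v_1}$ everywhere, so (7) and Markov's inequality prove safety. The pointwise regret is at most $\beta\sqrt{v_1}+|\hat g_1-g|$. Exchangeability and (8) give $\mathbb EP_sv_1\le2N/m$. Cauchy–Schwarz completes the proof. ∎

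### C.2 Two components of the rule

Throughout this subsection $n\ge9$, and $r\le3r_n$ is a power of two. In particular $r\le n$. Set
$$m=n/r,\qquad\tau=\max\big\{\mathfrak B(m),\sqrt{2N(m)/m}\big\},\qquad b=\tau\big(1+\sqrt{2\log n}\big).$$
Lemma 6 gives $\tau\asymp\mathfrak B(m)$.

**Lemma 7 (Blind gate on a set).** For a fixed set $E$, a source sample of size $n$ yields a gate $\alpha_E$ supported on $E$ with the following properties. For every $P_t$, $\Pr\{P_t(\alpha_Eg)<0\}\le\delta'$. Under overlap, its expected regret on $E$ is $\lesssim(P_s(E)+1/r)\tau$.

*Proof.* Suppose $J$ observations fall in $E$. Form three disjoint groups of size $j=\lfloor J/3\rfloor$. On each, run a safe blind rule with worst-case regret at most $2\mathfrak R(j,0)$, using the zero gate if $j=0$. Let $\alpha_E$ be the pointwise minimum of the three gates, restricted to $E$.

Harm requires $P_t(E\cap\{g<0\})>0$. Apply safety to $P_t$ conditioned on this set. Given $J$, each gate independently vanishes $P_t$-almost everywhere on it with probability at least $1-\delta$. Harm therefore has probability at most $\delta^3\le\delta'$.

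The regret of a minimum is at most the sum of the three regrets. Let $q=P_s(E)>0$. Given $J$, the observations in $E$ are i.i.d. from the conditioned source. Now use (5), or (4) when $j=0$, together with $\mathbb E(J+1)^{-1}\le1/(nq)$. The regret on $E$ is $\lesssim q(1+m/(nq))\tau=(q+1/r)\tau$. ∎

The second component lets the ridge penalty depend on the input. From a source sample of size $n$, define $O=\{v_1>\tau^2\}$. For $x\notin O$, let $\lambda(x)$ be the largest $\lambda\in\{1,2,4,\dots,r\}$ with $v_\lambda(x)\le\tau^2$. With $\lambda=\lambda(x)$, put
$$\tilde g(x)=\hat g_\lambda(x),\qquad\Psi(x)=\Big(\lambda M_\lambda\phi(x),\ \big(\langle\phi_i,M_\lambda\phi(x)\rangle\big)_{i\le n}\Big)\in\mathcal H\oplus\mathbb R^n .$$
Set both to zero on $O$. By (2),
$$\tilde g(x)-g(x)=\langle\Psi(x),(-g,\xi)\rangle\qquad(x\notin O).\tag{10}$$

**Lemma 8 (Input-dependent ridge).** Let $\theta^2=\|P_s(\Psi\otimes\Psi)\|_{\rm op}$. Then:

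- (a) $\|\Psi\|\le\tau$, and $\mathbb E[(|\tilde g(x)-g(x)|-b)_+\mid\text{inputs}]\le2\tau/r$ for $x\notin O$;
- (b) $\mathbb EP_s(O)\le1/r$;
- (c) $\mathbb E\theta^2\lesssim\epsilon_n^2\log^2n$;
- (d) $\mathbb EP_s[\mathbf 1_{O^c}(\tilde g-g)^2]\lesssim\epsilon_n^2\log^2n+\tau^2\log(n)/r$.

*Proof.* (a) Write $\Psi(x)=S_\lambda\phi(x)$ with $\lambda=\lambda(x)$. Since $\lambda\ge1$,
$$S_\lambda^*S_\lambda=M_\lambda(\lambda^2I+V)M_\lambda\preceq\lambda M_\lambda .$$
So $\|\Psi\|\le\tau$. In (10) the bias is at most $\tau$. By Hoeffding's inequality, the noise exceeds $y\tau$ in absolute value with probability at most $2e^{-y^2/2}$. Integrating over $y\ge\sqrt{2\log n}$ gives at most $2\tau/n\le2\tau/r$.

(b) Add a fresh source input. Suppose that $j=\lceil\lambda m\rceil$ of the $n+1$ points have leave-one-out value $v_\lambda^{-i}(X_i)>\tau^2$. Deleting all other points only increases these values. This contradicts (8), whose right side is at most $2N(m)/m\le\tau^2$. So fewer than $\lambda m$ points have this property, and exchangeability gives
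$$\mathbb EP_s\{v_\lambda>\tau^2\}\le\lambda/r.\tag{11}$$
Take $\lambda=1$.

(c) Summing over the dyadic penalties,
$$\theta^2\le\sum_\lambda\|S_\lambda\Sigma S_\lambda^*\|_{\rm op}\le\sum_\lambda\lambda\|M_\lambda^{1/2}\Sigma M_\lambda^{1/2}\|_{\rm op}\le\sum_\lambda\frac{2\lambda+\Delta}n .$$
The expectation is $\lesssim(r+\log^2n)/n$, and $1/n\le r/n\le3\epsilon_n^2$.

(d) The squared bias in (10) has $P_s$-integral at most $\theta^2$. The noise variance at $x$ is at most $\langle\phi(x),M_{\lambda(x)}\phi(x)\rangle\le\tau^2/\lambda(x)$. If $\lambda(x)=\lambda<r$, then $v_{2\lambda}(x)>\tau^2$. By (11),
$$\mathbb EP_s[\mathbf 1_{O^c}/\lambda(\cdot)]\le(1+2\log_2r)/r.\qquad∎$$

### C.3 Proof of Theorem 2

The lower bound follows from Lemmas 4 and 6.

**Reductions.** Changing $n$ by a constant factor changes $\epsilon_n$ by a constant factor, by monotonicity of $N$. By (5) the same holds for $\mathfrak B(n/r)$. We may therefore assume three independent source samples of size $n\ge9$.

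Discard target inputs until their number is the largest power of two not exceeding $\min\{r,3r_n\}$. If $r\le3r_n$, this at most doubles $\mathfrak B(n/r)/r$. Otherwise the new number is of order $r_n$, and Lemma 6 bounds the new value by a constant times $N(m_n)/(r_n\sqrt{m_n})=\epsilon_n$. So we may work in the setting of Section C.2. It remains to achieve regret of order
$$\omega=(\epsilon_n+\tau/r)\log n .$$

**The rule.** Samples 1 and 2 give $(O_j,\tilde g_j,\Psi_j)$ for $j=1,2$. Sample 1 also gives $\hat g=\hat g_{r_n}$. Define
$$O=O_1\cup O_2,\qquad A=\{\hat g>0,\ \tilde g_1\ge-b\}\setminus O,\qquad A'=A\cap\{\hat g>b\},$$
$$c=\mathbf 1_A\min\{\hat g,b\},\qquad\psi=\mathbf 1_A\operatorname{clip}_{[-4b,4b]}(\hat g-\tilde g_2).$$
Conditionally on these two samples, Lemma 1 gives $U$ for $\mathbf 1_A\Psi_2$ with $L=\tau$, and $U'$ for the scalar map $\psi$ with $L=4b$. Put
$$T=U'+\frac U{\sqrt{\delta'}}+\frac{4\tau}{r\delta'} .$$
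Use sample 3 to build $\alpha_O$ and $\alpha_{A'}$ by Lemma 7. Return $\alpha_O+\mathbf 1_A$ if the test $(c,T)$ passes, and $\alpha_O+\alpha_{A'}$ otherwise.

**Safety.** Let $\zeta=\mathbf 1_{O^c}\sum_{j=1}^2(|\tilde g_j-g|-b)_+$. Lemma 8(a) gives $\mathbb EP_t\zeta\le4\tau/r$ for every $P_t$. We claim that
$$\mathbf 1_A\tilde g_2\ge c-\psi-\zeta.\tag{12}$$
This is immediate off $A$. On $A$, if $\hat g-\tilde g_2\le4b$, then $\psi\ge\hat g-\tilde g_2\ge c-\tilde g_2$. Otherwise $c-\psi\le-3b$, while $\tilde g_2\ge\tilde g_1-2b-\zeta\ge-3b-\zeta$.

Put $\mu=P_t(\mathbf 1_A\Psi_2)$ and $G=P_t[\mathbf 1_A(\tilde g_2-g)]$. By (10), $G=\langle\mu,(-g,\xi)\rangle$, where $\xi$ is the noise of sample 2. Neither $A$ nor $\Psi_2$ depends on the labels of sample 2. Given sample 1 and the inputs of sample 2, the second moment of $G$ is thus at most $\|\mu\|^2$.

Each of the following inequalities therefore fails with probability at most $\delta'$:
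$$|G|\le\|\mu\|/\sqrt{\delta'},\qquad\|\mu\|\le U,\qquad|P_t\psi|\le U',\qquad P_t\zeta\le4\tau/(r\delta').$$
When all four hold, (12) gives $P_t(\mathbf 1_Ag)\ge P_tc-T$. Adding the failure events of Lemma 2 and of the two blind gates, harm has probability at most $7\delta'\le\delta$.

**Size of the threshold.** Now assume overlap, and let $\theta$ belong to sample 2. The second-moment operator of $\mathbf 1_A\Psi_2$ under $P_t$ has operator norm at most $W\theta^2$ and trace at most $\tau^2$. Hence $\|\mu\|\lesssim\theta$ and $F\lesssim\theta\tau$. It follows that $\sqrt{F/r}\lesssim\theta+\tau/r$ and $\mathbb EU\lesssim\omega$.

Clipping changes $\mathbf 1_A(\hat g-\tilde g_2)$ by at most $|\hat g-g|+\zeta$. Therefore
$$|P_t\psi|\le2P_t|\hat g-g|+P_t\zeta+|G|,$$
which has expectation $\lesssim\omega$ by (9) and Lemma 8. Also (9) and Lemma 8(d) give $\sqrt{\mathbb EP_t\psi^2/r}\lesssim\omega$. Since $b/r\lesssim\omega$, Lemma 1 gives $\mathbb EU'\lesssim\omega$. Thus $\mathbb ET\lesssim\omega$, and Lemma 2 yields
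$$\mathbb E\big[P_tc\cdot\mathbf 1\{\text{fail}\}\big]\lesssim\omega.\tag{13}$$

**Regret.** We bound each region separately.

- On $O$, Lemmas 7 and 8(b) give expected regret $\lesssim\tau/r$.
- Outside $O\cup A$, either $\hat g\le0$ or $\tilde g_1<-b$. The pointwise regret is $g_+\le|\hat g-g|+\zeta$.
- On $A$ after a pass, it is $g_-\le|\hat g-g|$.
- On $A\setminus A'$ after a failure, it is $g_+\le c+|\hat g-g|$.
- On $A'$ after a failure, condition on samples 1 and 2 and the target sample. Lemma 7 gives regret $\lesssim(P_s(A')+1/r)\tau$, and $\tau P_s(A')\le WbP_t(A')\le WP_tc$.

By (9) and (13), the total is $\lesssim\omega$. ∎

### C.4 Proof of Corollary 1

Here $\|\phi(x)-\phi(x')\|^2\le|x-x'|$. Let $p=\lceil\sqrt m\rceil$. Applying (6) to the features of the grid $\{1/p,\dots,1\}$ gives $N(m)\le p+m/p$.

On that grid, the Gram matrix of $e^{-|x-x'|}$ is Toeplitz with symbol at least $\tanh(1/(2p))\ge1/(3p)$. The uniform law on the grid thus has $p$ covariance eigenvalues of size at least $1/(6p^2)$. Hence $N(m)\asymp\sqrt m$ and $\epsilon_n\asymp n^{-1/3}$. Lemma 6 gives $\mathfrak B(m)\gtrsim m^{-1/4}$.

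Conversely, split $[0,1]$ into $p$ equal bins. On each bin, $g$ varies by at most $p^{-1/2}$. Use the candidate on a bin with $n_i\ge1$ observations if their mean exceeds $p^{-1/2}+\sqrt{2\log(p/\delta)/n_i}$. Hoeffding's inequality and a union bound show that this blind rule is safe. Since $\mathbb E\sum_iP_s(\text{bin }i)/(n_i+1)\le p/m$, its regret is
$$\lesssim p^{-1/2}+\sqrt{p\log(ep)/m}\lesssim m^{-1/4}\sqrt{\log(em)} .$$
Substitute $m=n/r$ in Theorem 2. If $r>n$, both target terms are at most $1/n$ and are negligible. ∎

## D Finite-State Proofs

Let $n_i$ count the source observations in state $i$, and let $\hat g_i$ be their mean.

**Upper bound in Theorem 3.** Assume $\epsilon:=\sqrt{d/n}\le1$, and put $\beta=\sqrt{2\log(d/\delta')}$. On observed states define
$$A_0=\{i:\hat g_i>\beta/\sqrt{n_i}\},\qquad c_i=\mathbf 1\{i\notin A_0\}\Big(\hat g_i-\frac1{\epsilon n_i}\Big)_+,\qquad\zeta_i=\Big(\hat g_i-g_i-\frac1{\epsilon n_i}\Big)_+ .$$
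Set $c_i=\zeta_i=0$ elsewhere. Always use the candidate on $A_0$. Use it also on $A_1=\{c>0\}$ if $r\ge1$ and the test $(c,\epsilon/\delta')$ passes.

By Hoeffding's inequality, $g>0$ throughout $A_0$ with probability at least $1-\delta'$. The inequality $(y-z)_+\le y^2/(4z)$ for $z>0$ gives $\mathbb E\zeta_i\le\epsilon/4$ in every state. Hence, for every target, $P_t\zeta\le\epsilon/\delta'$ with probability at least $1-\delta'$. Since $\mathbf 1_{A_1}g\ge c-\zeta$, Lemma 2 proves safety.

The regret in an unobserved state is at most one. In an observed state it is at most
$$|\hat g_i-g_i|+\frac1{\epsilon n_i}+c_i\mathbf 1\{A_1\text{ is not used}\}.$$
We have $\mathbb E\sum_iP_s(i)/(n_i+1)\le\epsilon^2$. Under overlap, all terms except the last therefore contribute $\lesssim\epsilon$. Moreover $c_i\le\min\{1,\beta/\sqrt{n_i}\}$, so $\mathbb EP_tc^2\lesssim\beta^2\epsilon^2$. The last term then contributes
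$$\lesssim\epsilon+\min\{1/\bar r,\ \beta\epsilon/\sqrt{\bar r}\},$$
by Lemma 2 if $r\ge1$ and by Cauchy–Schwarz if $r=0$. ∎

**Lower bound in Theorem 3.** Lemma 3 gives the first term. By Lemma 4 with $w=\bar r$, it remains to prove, for every $n\ge1$,
$$\mathfrak R(n,0)\gtrsim\min\{1,\sqrt{d\log(ed)/n}\}.$$
For $d<500$ this follows from Lemma 3, so assume $d\ge500$. Let $P_s$ be uniform and let $g_i=\gamma\sigma_i$ with independent uniform signs, where
$$\gamma=c_0\min\{1,\sqrt{d\log d/n}\},\qquad c_0=1/192 .$$
A blind rule must be safe for the target that is uniform on the negative states. With probability at least $1-\delta$, its gate therefore vanishes on all of them.

Given the data, the signs are independent. The posterior log-odds of $\sigma_i=1$ are $L_i=S_i\log\frac{1+\gamma}{1-\gamma}$, where $S_i$ is the sum of the observed gains in state $i$. We have
$$\mathbb E|L_i|\le3\gamma\big(\gamma n/d+\sqrt{n/d}\big)\le6c_0\log d .$$
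So the expected fraction of states with $L_i>\frac12\log d$ is at most $1/16$.

Every other state is negative with posterior probability at least $1/(2\sqrt d)$. Suppose the gate is positive on at least $d/16$ of these other states. It is then positive on some negative state with posterior probability at least $1-e^{-\sqrt d/32}\ge1/2$. By safety, the rule returns such a gate with probability at most $2\delta\le1/4$.

The expected fraction of states with a positive gate is thus at most $1/16+1/16+1/4=3/8$. On average half of the states are positive, so the regret at $P_t=P_s$ is at least $\gamma/8$. ∎
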